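\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Main Theorem}
\newtheorem*{q*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\euc}{g_{\rm Euc}}

\title[All but $k+2$ eigenvalues negative]{Gaussian Gram matrices of generic $\CC^k$-metrics on closed manifolds of dimension $\geq 2$ can have all but $k+2$ eigenvalues negative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Gaussian kernel; Gram matrix; inertia; generic Riemannian metric; Kergin interpolation; Hakopian interpolation.}

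\begin{document}

\begin{abstract}
Let $\M$ be a closed manifold of dimension at least two and let $k\geq1$ be an integer. For a Baire generic $\CC^k$-metric $g$, every $\lambda>0$, and every $N$, we find $N$ points on which the Gram matrix of the Gaussian kernel $\exp\{-\lambda d_g^2(\bullet,\bullet)\}$ has at least $N-k-2$ negative eigenvalues. This is sharp: for every $\CC^k$-metric, all Gram matrices on $N$ distinct points have at least $k+2$ positive eigenvalues once $\lambda$ and $N$ are large. For $\CC^\infty$-metrics, the least number of positive eigenvalues of large Gram matrices thus tends to infinity with $\lambda$, and we show by examples that it can do so arbitrarily slowly.
\end{abstract}
\maketitle

\section{Main Result}\label{sec: main}

Li \cite{li} proved that on a non-simply-connected closed Riemannian manifold $(\M,g)$, for each $\lambda>0$, some Gram matrix
\[
\GG=\left\{e^{-\lambda d_g^2(x_i,x_j)}\right\}_{1\leq i,j\leq N}
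\]
has a negative eigenvalue. We ask how many of the $N$ eigenvalues can be negative. For a typical metric and large $\lambda$ the answer is exact, and it depends on nothing but the differentiability of the metric. Throughout, manifolds are connected and the points of a Gram matrix are distinct.

\begin{theorem*}
Let $\M$ be a closed $\CC^\infty$-manifold of dimension $n\geq2$, and let $k\geq1$ be an integer.
\begin{enumerate}
\item[(i)] The space of Riemannian $\CC^k$-metrics on $\M$ has a dense $G_\delta$-subset whose members have the following property. For every $\lambda>0$ and every $N$, some $N\times N$ Gram matrix has at least $N-k-2$ negative eigenvalues.
\item[(ii)] For every Riemannian $\CC^k$-metric on $\M$ there is $\lambda_0>0$ such that, if $\lambda\geq\lambda_0$ and $N\geq N_0(n,k)$, then every $N\times N$ Gram matrix has at least $k+2$ positive eigenvalues.
\end{enumerate}
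\end{theorem*}

Thus, for generic $g$ and large $\lambda$ and $N$, the greatest number of negative eigenvalues is exactly $N-k-2$. Smooth metrics are treated in \S\ref{sec: smooth}. Flat tori show that (i) does not hold for all metrics; see \S\ref{sec: remarks}.

Part (i) comes from an explicit perturbation. Most of the work goes into (ii). A cluster of $k+2$ points can test $k+1$ derivatives of the kernel in \emph{each} variable, whereas the metric has only $k$ derivatives in all. We recover the missing ones by lifting geodesics to straight lines in a Banach space and applying the interpolation of integrals over chords due to Hakopian \cite{hak}.

\section{Background and preliminaries}\label{sec: background}

\subsection{Indefinite Gaussian kernels}
Kernel methods ordinarily need all Gram matrices to be positive semi-definite. Feragen--Lauze--Hauberg \cite{flh} showed that a complete Riemannian manifold whose Gaussian kernel has this property for all $\lambda$ is Euclidean. Failure for each single $\lambda$ was proved by Da Costa--Mostajeran--Ortega \cite{cmo} for spaces containing an isometric circle, by Li \cite{li} in the setting above, and by Da Costa--Mostajeran--Ortega--Said \cite{cmos} for compact and many non-compact symmetric spaces. These theorems assert the existence of one negative eigenvalue. The behaviour of finite Gram matrices as $\lambda$ varies was put forward as a problem by Feragen--Hauberg \cite{fh}, and again in \cite[\S4]{li}.

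The closest earlier counts known to us concern other matrices. Charles--Farber--Johnson--Kennedy-Shaffer \cite{cfjk} found arbitrarily large non-negative symmetric matrices with zero diagonal and only two non-positive eigenvalues. Kroshnin--Ma \cite{km} studied the signature of squared distance matrices of metric measure spaces. We know of no earlier result relating such counts to the regularity of a Riemannian metric.

Two elementary facts will be used freely. First, a symmetric matrix has at least as many positive (or negative) eigenvalues as any principal submatrix. Second, Gaussian Gram matrices in Euclidean space are strictly positive definite. Any three points of a metric space embed isometrically in the plane, so
\begin{equation}\label{three}
\text{every Gram matrix with $N\geq3$ has at least three positive eigenvalues.}
\end{equation}
This is part (ii) of the Main Theorem for $k=1$.

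\subsection{Two interpolation formulae}
For points $e_0,\ldots,e_l$ of a Banach space, write
\[
\int_{[e_0,\ldots,e_l]}\psi:=\int_{\{t_i\geq0,\ t_0+\cdots+t_l=1\}}\psi(t_0e_0+\cdots+t_le_l)\,\dd t_1\cdots\dd t_l .
\]
Part (a) below is Kergin interpolation \cite{ker}, in the form given by Micchelli--Milman \cite{mm}. Part (b) is a version of Hakopian interpolation \cite{hak}; see also Goodman \cite{goo}. The short proof is recalled in the Appendix.

\begin{lemma}\label{lem: interpolation}
Let $e_0,\ldots,e_{m-1}$, $m\geq2$, be distinct points of an open convex subset of a Banach space, and let $\psi$ map this set into a Banach space.
\begin{enumerate}
\item[(a)] If $\psi\in\CC^{m-1}$, then the polynomial
\[
K\psi(e):=\sum_{l=0}^{m-1}\Big(\int_{[e_0,\ldots,e_l]}D^l\psi\Big)(e-e_0,\ldots,e-e_{l-1})
\]
agrees with $\psi$ at every $e_i$. If $\psi$ is a polynomial of degree $\leq m-1$, then $K\psi=\psi$.
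\item[(b)] If $\psi\in\CC^{m-2}$, then the polynomial
\[
H\psi(e,e'):=\sum_{l=1}^{m-1}\sum_{j=0}^{l-1}\Big(\int_{[e_0,\ldots,e_l]}D^{l-1}\psi\Big)(e-e_0,\ldots,e-e_{j-1},\,e'-e_{j+1},\ldots,e'-e_{l-1})
\]
satisfies $H\psi(e_a,e_b)=\int_0^1\psi\big((1-t)e_a+te_b\big)\,\dd t$ whenever $a\neq b$.
\end{enumerate}
\end{lemma}

The formulae contain no denominators. For nodes in a bounded set, the coefficients are therefore bounded by a constant times $\|\psi\|_{\CC^{m-1}}$ and $\|\psi\|_{\CC^{m-2}}$ respectively, however close the nodes are to each other.

Let $B_r$ denote the closed ball of radius $r$ about the origin in $\R^n$. For distinct $x_0,\ldots,x_{m-1}\in B_1$ and $c\in\R^m$, set
\[
\|c\|_*:=\max_{|\alpha|\leq m-1}\Big|\sum_ic_ix_i^\alpha\Big|.
\]
This is a norm, as polynomials of degree $m-1$ take arbitrary values on $m$ points. Replacing $f$ by $Kf$ gives $|\sum_ic_if(x_i)|\leq C\|f\|_{\CC^{m-1}(B_1)}\|c\|_*$. Using this once in each variable, we obtain
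\begin{equation}\label{kergin twice}
\Big|\sum_{i,j}c_ic_jS(x_i,x_j)\Big|\leq C(n,m)\,\|S\|_{\CC^{2m}(B_1\times B_1)}\,\|c\|_*^2.
\end{equation}

\subsection{Further comments}
Several other classical ideas enter the proofs. The rapid decay of the eigenvalues of a smooth kernel on a shrinking cluster is familiar as the ``flat limit''; see \cite{bu}. Changing all squared distances by one constant is the device of Lingoes \cite{lin} for making a distance matrix Euclidean, and \S\ref{sec: negative} uses it with the opposite sign. The lifting in \S\ref{sec: positive} rests on the Riemannian centre of mass \cite{kar}. The examples in \S\ref{sec: smooth} use the Herglotz inversion of travel times; see \cite[Chapter 2]{psu}.

\section{Negative eigenvalues for generic metrics}\label{sec: negative}

Here we prove part (i) of the Main Theorem. Say that a metric has property $\mathbf{P}(N,p,\Lambda)$ if there are $N$ points, and a subspace of $\R^N$ of codimension at most $p$, such that the Gram matrix is negative definite on this subspace for all $\lambda\in[\Lambda^{-1},\Lambda]$. Distances depend continuously on the metric, so this is a $\CC^0$-open condition.

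\begin{lemma}\label{lem: perturb}
Let $n\geq2$ and $k,N,\Lambda\geq1$. Every $\CC^\infty$-metric on $\M$ is a $\CC^k$-limit of $\CC^\infty$-metrics with property $\mathbf{P}(N,k+2,\Lambda)$.
\end{lemma}

\begin{proof}
Work in normal coordinates for the given metric $g$ at some point. Let $\sigma(u):=(u,u^2,0,\ldots,0)$ and $x_i:=\sigma(\rho i)$ for $1\leq i\leq N$, where $\rho\to0^+$. Set
\[
V:=\Big\{c\in\R^N:\ \sum_ic_i\,i^{\,l}=0\ \text{ for }0\leq l\leq k+1\Big\}.
\]
The function $e^{-\lambda d_g^2(\sigma(u),\sigma(v))}$ is smooth near $(0,0)$. Each monomial $u^av^b$ with $a+b\leq2k+3$ has $a\leq k+1$ or $b\leq k+1$. Taylor's formula thus gives
\begin{equation}\label{flat limit}
c^\top\GG c=O(\rho^{2k+4})|c|^2\qquad\text{for }c\in V,
\end{equation}
uniformly in $\lambda\in[\Lambda^{-1},\Lambda]$.

Two different chords $[\sigma(i),\sigma(j)]$ of the parabola share at most one point. Hence, placing a small bump on each chord away from the others, we find $\chi\in\CC_c^\infty(\R^n)$ with
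\[
(j-i)^2\int_0^1\chi\big((1-t)\sigma(i)+t\sigma(j)\big)\,\dd t=1\qquad\text{for all }1\leq i<j\leq N.
\]
Put
\[
\chi_\rho(x):=\chi\left(\frac{x^1}{\rho},\frac{x^2}{\rho^2},\ldots,\frac{x^n}{\rho^2}\right),\qquad g':=\left(1-\rho^{2k+1}\chi_\rho\right)g.
\]
Then $\|g'-g\|_{\CC^k}=O(\rho)$.

Within distance $O(\rho)$ of the origin, the Christoffel symbols of both metrics are $O(\rho)$. Let $\gamma:[0,1]\to\M$ be a minimising geodesic from $x_i$ to $x_j$, $i\neq j$, for either metric. It has speed $O(\rho)$, so $\ddot\gamma=O(\rho^3)$ in coordinates, and $\gamma$ differs from the straight chord by $O(\rho^3)$ in $\CC^1$. Consequently
\[
\int_0^1\chi_\rho(\gamma)\,|\dot\gamma|_g^2\,\dd t=\rho^2\big(1+O(\rho)\big).
\]
The squared distance is the least energy of a path parametrised by $[0,1]$. Testing each metric on the minimiser of the other, we get
\[
d_{g'}^2(x_i,x_j)=d_g^2(x_i,x_j)-\rho^{2k+3}+O(\rho^{2k+4})\qquad(i\neq j).
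\]
So the Gram matrix $\GG'$ of $g'$ exceeds $\GG$ by $\lambda\rho^{2k+3}+O(\rho^{2k+4})$ off the diagonal, and agrees with it on the diagonal. For $c\in V$ we have $\sum_{i\neq j}c_ic_j=-|c|^2$. By \eqref{flat limit},
\[
c^\top\GG'c=\big(-\lambda\rho^{2k+3}+O(\rho^{2k+4})\big)|c|^2,
\]
which is negative for $c\neq0$ and small $\rho$.
\end{proof}

Smooth metrics are dense among $\CC^k$-metrics, so $\mathbf{P}(N,k+2,\Lambda)$ defines a dense open set. Intersecting over $N,\Lambda\in\mathbb{N}$ and applying Baire's theorem proves part (i).

\section{Positive eigenvalues for every $\CC^k$-metric}\label{sec: positive}

We turn to part (ii). By \eqref{three} we may assume $k\geq2$. Put $m:=k+2$. Constants $C$ depend only on $n$ and $k$. The key is the following local statement.

\begin{proposition}\label{prop: local}
There is $\e=\e(n,k)>0$ with the following property. Let $g$ be a $\CC^k$-metric on $B_4$ with $\|g-\euc\|_{\CC^k}\leq\e$. Let $x_0=0,x_1,\ldots,x_{k+1}\in B_1$ be distinct points such that
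\[
|x_{l-1}|\leq\tfrac14|x_l|\quad(1\leq l\leq k+1),\qquad\text{and}\quad [0,1]\ni t\mapsto tx_{k+1}\ \text{ is a $g$-geodesic}.
\]
Then the $m\times m$ matrix $\big\{e^{-d_g^2(x_i,x_j)}\big\}$ is strictly positive definite.
\end{proposition}

\begin{proof}
Let $X:=\{x_0,\ldots,x_{k+1}\}$. Call a function on $X\times X$ \emph{negligible} if it extends to a function on $B_1\times B_1$ of $\CC^{2m}$-norm at most $C\e$. It suffices to show that $d_g^2(x,y)-|x-y|^2$ is negligible. Indeed, in that case
\[
e^{|x|^2}e^{-d_g^2(x,y)}e^{|y|^2}=e^{2\langle x,y\rangle}+S(x,y)\qquad\text{on }X\times X
\]
with $S$ negligible. Moreover,
\[
\sum_{i,j}c_ic_je^{2\langle x_i,x_j\rangle}=\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}\Big(\sum_ic_ix_i^\alpha\Big)^2\geq\frac{\|c\|_*^2}{C}.
\]
By \eqref{kergin twice}, this dominates the contribution of $S$ when $\e$ is small.

Let $g_0$ be the Taylor polynomial of degree $k$ of $g$ at $0$, and let $\varphi:=g-g_0$. On bounded sets, $g_0-\euc$ is $O(\e)$ together with all its derivatives, and
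\begin{equation}\label{phi}
|D^a\varphi(x)|\leq C\e|x|^{k-a}\qquad(0\leq a\leq k).
\end{equation}
With $w=x_{k+1}$, the geodesic equation for $t\mapsto tw$ reads
\[
\sum_{a,b}(2\partial_ag_{bc}-\partial_cg_{ab})(tw)\,w^aw^b=0\qquad\text{for all }c.
\]
Replacing $g$ by $g_0$ replaces the left-hand side by its Taylor polynomial of degree $k-1$ in $t$. Hence
\begin{equation}\label{common}
t\mapsto tx_{k+1}\ \text{ is a geodesic of $g_0$ as well.}
\end{equation}

For a symmetric tensor $h$, write $\EE_h(\gamma):=\int_0^1h_{\gamma(t)}(\dot\gamma,\dot\gamma)\,\dd t$. For $x,y\in B_1$, let $\gamma$ and $\gamma^0$ be the minimising geodesics from $x$ to $y$ for $g$ and $g_0$, parametrised by $[0,1]$. They are unique for small $\e$. In fact, $\gamma$ stays in $B_3$, has Euclidean speed at most $3$, and solves
\begin{equation}\label{fixed point}
\gamma(t)=(1-t)x+ty+\int_0^1G(t,s)\,\Gamma_{\gamma(s)}\big(\dot\gamma(s),\dot\gamma(s)\big)\,\dd s.
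\end{equation}
Here $G$ is the Dirichlet Green function of $-\dd^2/\dd t^2$, and $\Gamma$ denotes the Christoffel symbols. On such paths the right-hand side is a contraction in $\CC^1([0,1];\R^n)$. The same applies to $\gamma^0$.

We decompose
\[
d_g^2=d_{g_0}^2+I-R,\qquad I(x,y):=\EE_\varphi(\gamma^0),\qquad R(x,y):=\EE_g(\gamma^0)-\EE_g(\gamma).
\]
The function $d_{g_0}^2(x,y)$ depends smoothly on $x$, $y$, and the finitely many coefficients of $g_0$. So $d_{g_0}^2(x,y)-|x-y|^2$ is negligible. We claim that
\begin{equation}\tag{$\spadesuit$}
I\text{ is negligible,}
\end{equation}
and that
\begin{equation}\tag{$\clubsuit$}
R\text{ is negligible.}
\end{equation}

\begin{proof}[Proof of Claim $(\spadesuit)$]
Let $\mathfrak{B}:=\CC^{k+2}(B_2;\R^n)$. For $x\in B_1$ define $E(x)\in\mathfrak{B}$ by $E(x)(z):=\exp_z^{-1}(x)$, where $\exp$ refers to $g_0$. This is smooth in $(x,z)$, and differs from $x-z$ by $O(\e)$ in each fixed $\CC^r$-norm. Thus $E:B_1\to\mathfrak{B}$ is injective and smooth, and $\|E\|_{\CC^{2m}}\leq C$. Its image lies in the bounded open convex set
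\[
\mathcal{O}:=\left\{f\in\mathfrak{B}:\ \|f+{\rm id}\|_{\CC^0}<\tfrac32,\ \ \|D(f+{\rm id})\|_{\CC^{k+1}}<\tfrac12\right\}.
\]
For $f\in\mathcal{O}$, the map $f+{\rm id}$ is a contraction of $B_2$ into $B_{3/2}$, so $f$ has exactly one zero $Z(f)$. By the implicit function theorem, $Z:\mathcal{O}\to B_{3/2}$ is of class $\CC^{k+1}$, with norm at most $C$. Hence the pull-back $\psi:=Z^*\varphi$, a map from $\mathcal{O}$ to the bilinear forms on $\mathfrak{B}$, satisfies $\|\psi\|_{\CC^k}\leq C\e$.

At the point $z=\gamma^0(t)$ we have $E(x)(z)=-t\dot\gamma^0(t)$ and $E(y)(z)=(1-t)\dot\gamma^0(t)$. Therefore
\[
\gamma^0(t)=Z\big((1-t)E(x)+tE(y)\big).
\]
In words, geodesics are images of straight segments under $Z$. With $\Delta:=E(y)-E(x)$, it follows that
\[
I(x,y)=\Big(\int_0^1\psi\big((1-t)E(x)+tE(y)\big)\,\dd t\Big)[\Delta,\Delta].
\]
Since $k=m-2$, Lemma~\ref{lem: interpolation}(b) applies to $\psi$ and the $m$ nodes $E(x_i)$. It gives
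\[
I(x,y)=H\psi\big(E(x),E(y)\big)[\Delta,\Delta]\qquad\text{on }X\times X,
\]
both sides being zero on the diagonal. The right-hand side is a polynomial in $E(x)$ and $E(y)$ with coefficients of norm at most $C\e$. This is the required extension.
\end{proof}

\begin{proof}[Proof of Claim $(\clubsuit)$]
The function $R$ is symmetric and vanishes on the diagonal. So on $X\times X$,
\[
R(x,y)=\sum_{l=1}^{k+1}\big(R_l(x)L_l(y)+L_l(x)R_l(y)\big).
\]
Here $L_l$ is the indicator of $x_l$, while $R_l(x_i):=R(x_i,x_l)$ for $i<l$ and $R_l(x_i):=0$ for $i\geq l$.

Fix $l$ and put $\rho:=|x_l|$. All other points of $X$ are at distance at least $3\rho/4$ from $x_l$. Thus
\begin{equation}\label{lagrange}
L_l(x)=\prod_{i\neq l}\frac{\langle x-x_i,x_l-x_i\rangle}{|x_l-x_i|^2}
\end{equation}
extends $L_l$ to a polynomial with coefficients at most $C\rho^{-k-1}$. It remains to extend $R_l$ to a polynomial of degree at most $k+1$ with coefficients at most $C\e\rho^{k+1}$.

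\smallskip
\noindent\emph{Step 1: $R$ is a product of two small factors.}
Substitute $x=\rho\xi$ and divide the metrics by $\rho^2$, keeping the names $g,g_0,\varphi$. By \eqref{phi}, we now have
\[
\|\varphi\|_{\CC^k(B_4)}\leq C\delta,\qquad\delta:=\e\rho^k.
\]
For $\xi\in B_1$, let $\gamma_\xi$ and $\gamma^0_\xi$ be the two geodesics from $\xi$ to $x_l/\rho$. Let $\mathfrak{V}$ be the space of $\CC^1$-maps $[0,1]\to\R^n$ vanishing at both ends. Set
\[
v(\xi):=\gamma^0_\xi-\gamma_\xi\in\mathfrak{V},\qquad A(\xi):=\int_0^1D\EE_g\big(\gamma_\xi+sv(\xi)\big)\big|_{\mathfrak{V}}\,\dd s\in\mathfrak{V}^*.
\]
Then $R(\rho\xi,x_l)=\rho^2\langle A(\xi),v(\xi)\rangle$. We check that
\begin{equation}\label{Av}
\|v\|_{\CC^{k-1}(B_1;\mathfrak{V})}+\|A\|_{\CC^{k-1}(B_1;\mathfrak{V}^*)}\leq C\delta.
\end{equation}
The Christoffel symbols of $g$ and $g_0$ differ by $O(\delta)$ in $\CC^{k-1}$, and those of $g_0$ are bounded in $\CC^k$. Differentiate \eqref{fixed point} up to $k-1$ times in $\xi$ for both metrics, and subtract. At each order the highest derivative is absorbed by the contraction property. This bounds $\gamma_\xi$ and $\gamma_\xi^0$ by $C$, and $v$ by $C\delta$, in $\CC^{k-1}$.

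As for $A$, the form $D\EE_{g_0}(\gamma^0_\xi)$ vanishes on $\mathfrak{V}$. The integrand therefore equals
\[
D\EE_\varphi(\gamma_\xi+sv)+\Big[D\EE_{g_0}\big(\gamma_\xi^0-(1-s)v\big)-D\EE_{g_0}(\gamma_\xi^0)\Big].
\]
On the paths concerned, $\EE_\varphi$ is $O(\delta)$ in $\CC^k$ and $\EE_{g_0}$ is bounded in $\CC^{k+1}$. Both terms are thus $O(\delta)$ in $\CC^{k-1}$, and \eqref{Av} follows.

\smallskip
\noindent\emph{Step 2: interpolation on the inner points.}
We find a polynomial $Q$, of degree at most $2k$ and with coefficients at most $C\delta^2$, that agrees with $\langle A,v\rangle$ at the points $\xi_i:=x_i/\rho$ with $i<l$.

If $l=1$, a constant will do. If $2\leq l\leq k$, take the Kergin interpolant, which needs only $l-1\leq k-1$ derivatives.

If $l=k+1$, one derivative is missing, and we use \eqref{common}. It gives $\gamma_0=\gamma^0_0$, hence $v(0)=0$ and $A(0)=0$. Let $KA$ and $Kv$ be the Kergin interpolants at the $k$ nodes $\xi_0,\ldots,\xi_{k-1}$. Their coefficients are at most $C\delta$. Put $r:=|\xi_k|$. At the remaining point $\xi_k$,
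\[
\|A\|+\|v\|\leq C\delta r,\qquad\|A-KA\|+\|v-Kv\|\leq C\delta r^{k-1}.
\]
For the second bound, subtract the Taylor polynomials of degree $k-2$ at $0$, which $K$ reproduces, and note that the $j$-th derivatives of the remainders are $O(\delta r^{k-1-j})$ on $B_r$. Since $k\geq2$, we deduce
\[
\big|\langle A,v\rangle-\langle KA,Kv\rangle\big|(\xi_k)\leq C\delta^2r^k.
\]
As in \eqref{lagrange}, there is a polynomial of degree $k$, with coefficients at most $Cr^{-k}$, which is $1$ at $\xi_k$ and $0$ at $\xi_0,\ldots,\xi_{k-1}$. Adding the appropriate multiple of it to $\langle KA,Kv\rangle$ yields $Q$.

\smallskip
\noindent\emph{Step 3: cutting off.}
Fix $\zeta\in\CC^\infty(\R^n)$ equal to $1$ on $B_{1/4}$ and to $0$ outside $B_{1/2}$. The function $x\mapsto\rho^2(\zeta Q)(x/\rho)$ agrees with $R_l$ on all of $X$. Its $\CC^{k+1}$-norm is at most
\[
C\delta^2\rho^{2-(k+1)}=C\e^2\rho^{k+1}.
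\]
Its Kergin interpolant on the $k+2$ points of $X$ is the desired extension of $R_l$.
\end{proof}

The two claims complete the proof of the proposition.
\end{proof}

\begin{proof}[Proof of part {\rm (ii)} of the Main Theorem]
Let $d$ be the distance of $\lambda g$, so that the kernel is $e^{-d^2}$. Take a finite smooth atlas, normalise a chart affinely at a given point, and dilate by $\sqrt\lambda$. This gives, around every point of $\M$, a chart on $B_{10m}$ in which $\lambda g-\euc$ is $O(\lambda^{-1/2})$ in $\CC^k$, uniformly in the point. We take $\lambda$ large.

Let $Y\subset\M$ have $N$ points. It suffices to find $m$ of them with a strictly positive definite Gram matrix. If $m$ points of $Y$ have mutual distances at least $m$, their Gram matrix is strictly diagonally dominant, and we are done. Otherwise fewer than $m$ balls of radius $m$ cover $Y$, and some subset $Y'$ of diameter at most $1/2$ has at least $N/C$ points.

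For $N\geq N_0(n,k)$, the set $Y'$ contains distinct points $x_0,\ldots,x_{k+1}$ with
\[
d(x_0,x_{l-1})\leq\tfrac18\,d(x_0,x_l)\qquad(1\leq l\leq k+1).
\]
This follows by induction on the length of the sequence. If $Y'$ has diameter $D$, a fixed proportion of its points lies in a set of diameter at most $D/16$. Choose all points but the last in that set, and choose the last in $Y'$ at distance at least $D/2$ from $x_0$.

Use the chart centred at $x_0$, rotated so that the unit-speed minimising geodesic $\sigma$ towards $x_{k+1}$ has initial velocity $\mathbf{e}_1$. Extend $\sigma$ to $[-4,4]$. By the geodesic equation, $\sigma(s)-s\mathbf{e}_1$ is $O(\lambda^{-1/2})$ in $\CC^{k+1}$. Hence
\[
x\longmapsto x+\sigma(x^1)-x^1\mathbf{e}_1
\]
is a change of coordinates on $B_4$ which is $O(\lambda^{-1/2})$-close to the identity in $\CC^{k+1}$ and straightens $\sigma$. In the new coordinates the metric is still $O(\lambda^{-1/2})$-close to $\euc$ in $\CC^k$, and minimising geodesics of $\M$ between points of $B_1$ stay in the chart. So Proposition~\ref{prop: local} applies for $\lambda\geq\lambda_0$.
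\end{proof}

\section{Smooth metrics}\label{sec: smooth}

A $\CC^\infty$-metric satisfies part (ii) for every $k$. For each $p$, therefore, all sufficiently large Gram matrices have at least $p$ positive eigenvalues once $\lambda$ is large. The next theorem shows that no rate can be attached to this statement. It also replaces the special clusters of \S\ref{sec: negative} by arbitrary samples from a curve.

\begin{theorem}\label{thm: smooth}
Let $\M$ be closed of dimension $n\geq2$, and let $P:\,]0,\infty[\,\to[3,\infty[$ satisfy $P(\lambda)\to\infty$ as $\lambda\to\infty$. There is a $\CC^\infty$-metric on $\M$ with the following property. For each $\lambda>0$ there is a smooth embedded circle in $\M$ on which \emph{every} $N\times N$ Gram matrix, for every $N$, has at least $N-P(\lambda)$ negative eigenvalues.
\end{theorem}

One may take $P=3$ on any bounded interval of parameters, and then \eqref{three} is attained there.

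\begin{proof}
Let $w_\ell:=2^{-|\ell|}/(1+\ell^2)$ for $\ell\in\mathbb{Z}$. Choose constants $a_0,a_1$ so that
\[
h(\theta):=a_0+a_1\cos\theta+\sum_{|\ell|\geq2}w_\ell\,e^{i\ell\theta}
\]
satisfies $h(0)=h''(0)=0$. For small $\e$ put $D_\e(\theta):=2-2\cos\theta+\e h(\theta)$.

\smallskip
\noindent\emph{Step 1: a metric with squared distance $D_\e$ along the unit circle.}
The function
\[
d(\theta):=2\sin\frac\theta2\,\sqrt{1+\frac{\e h(\theta)}{2-2\cos\theta}}
\]
is smooth and odd, and $d(\theta+2\pi)=-d(\theta)$. As $h$ vanishes to fourth order at $0$, we have $1-d'(\theta)^2=\sin^2(\theta/2)\,q(\theta)^2$, where $q=1+O(\e)$ is smooth, even, and $2\pi$-periodic. The equation
\[
e^{i\vartheta/2}=d'(\theta)+i\,q(\theta)\sin(\theta/2)
\]
thus defines a diffeomorphism $\theta\mapsto\vartheta$ of $\R$ near the identity, for which $\theta-\vartheta$ is an odd $2\pi$-periodic function of $\vartheta$. Smooth even functions are smooth functions of the square of the variable \cite{whi}. So, with $c:=\cos(\vartheta/2)=d'(\theta)$ and $u:=1-c^2$, we can write
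\[
\theta=\vartheta+c\sqrt{u}\,\beta(u)\qquad(0\leq\vartheta\leq\pi),
\]
where $\beta$ is smooth in $(\e,u)$ for $u\in[0,1]$ and vanishes at $\e=0$. By Abel's inversion formula, the smooth function
\[
b(\tau):=\frac1\pi\frac{\dd}{\dd\tau}\left(\tau\int_0^1\beta(\tau s)\sqrt{\frac{s}{1-s}}\,\dd s\right)
\qquad\text{solves}\qquad\int_0^u\frac{b(\tau)\,\dd\tau}{\sqrt{u-\tau}}=\sqrt u\,\beta(u).
\]
Extend $b$ to $\tau\leq1$, smoothly in $(\e,\tau)$, so that it vanishes for $\tau\leq-3$ and for $\e=0$. In polar coordinates on $\R^n$, define
\[
g_\e:=\big(1+r^2b(1-r^2)\big)^2\dd r^2+r^2g_{\mathbf{S}^{n-1}}.
\]
This metric is smooth at the origin, Euclidean outside $B_2$, and satisfies $\|g_\e-\euc\|_{\CC^i}\leq C_i\e$ for each $i$.

In a plane through the origin, consider the geodesic with Clairaut constant $c\in\,]0,1[$. Between entering and leaving the unit disc, it turns through the polar angle
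\[
2\int_c^1\frac{c\,\big(1+r^2b(1-r^2)\big)}{r\sqrt{r^2-c^2}}\,\dd r=2\arccos c+c\int_0^u\frac{b(\tau)\,\dd\tau}{\sqrt{u-\tau}}=\theta.
\]
For small $\e$ it is minimising, by uniqueness in \eqref{fixed point}. By the first variation formula, its length has derivative $c=d'(\theta)$ with respect to $\theta$. The length tends to zero with $\theta$, so it equals $d(\theta)$. Hence two points at angle $\theta$ on the unit circle have squared distance $D_\e(\theta)$.

\smallskip
\noindent\emph{Step 2: signs of the Fourier coefficients.}
We have $w*w\leq Cw$. So, after multiplication by a constant, $\|f\|:=\sup_\ell|\widehat f(\ell)|/w_\ell$ is a Banach algebra norm. For $0<t\leq1$, $\e>0$, and $j\geq1$, expansion of the exponential in this norm gives
\[
e^{-tD_\e}=\sum_{i=0}^j\frac{(-t)^i}{i!}(2-2\cos\theta)^i-t\e h+O\big(t^2\e+t^{j+1}\big),
\]
with an absolute implied constant. The sum is a trigonometric polynomial of degree $j$. For $|\ell|>j$, the $\ell$-th Fourier coefficient of $e^{-tD_\e}$ is therefore at most
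\[
-t\,w_\ell\,\big(\e-Ct\e-Ct^j\big).
\]

Now take $\e=\rho^j$ and shrink all lengths of $g_\e$ by a small factor $\rho$. The Gaussian kernel on the circle becomes $e^{-tD_\e}$ with $t=\lambda\rho^2$. If $\lambda\rho\leq c_0<1$, then $t\leq c_0$ and $t^j\leq c_0\e$. So for a small absolute constant $c_0$, all coefficients with $|\ell|>j$ are negative.

Given $N$ points $\theta_1,\ldots,\theta_N$ on the circle, impose $\sum_ac_ae^{i\ell\theta_a}=0$ for $|\ell|\leq j$. These are $2j+1$ real conditions on $(c_a)\in\R^N$. The Gram matrix is negative definite on the resulting subspace, since a non-zero measure has a non-zero Fourier coefficient. Thus it has at least $N-(2j+1)$ negative eigenvalues whenever $\lambda\leq c_0/\rho$.

\smallskip
\noindent\emph{Step 3: assembling the metric.}
Start from a metric on $\M$ that is Euclidean on some ball. Choose decreasing radii $\rho_j\leq2^{-j}$, small enough for Step 1, such that this ball contains disjoint balls of radii $10\rho_j$, and such that $P(\lambda)\geq2j+3$ for all $\lambda>c_0/\rho_j$. In the $j$-th ball insert the metric of Step 2 with $\rho=\rho_j$.

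The $j$-th modification has $\CC^i$-norm at most $C_i\rho_j^{\,j-i}$. These norms are summable in $j$, so the resulting metric is smooth. Minimising geodesics between points of the $j$-th circle stay in the $j$-th ball. Given $\lambda$, take the least $j$ with $\lambda\leq c_0/\rho_j$. Then $2j+1\leq P(\lambda)$, and the $j$-th circle has the required property.
\end{proof}

For generic smooth metrics, Lemma~\ref{lem: perturb} gives the following.

\begin{corollary}
Let $\M$ be closed of dimension $n\geq2$, and let $\omega(N)\to\infty$. A dense $G_\delta$-set of $\CC^\infty$-metrics has this property: for every $\lambda>0$ and infinitely many $N$, some $N\times N$ Gram matrix has at least $N-\omega(N)$ negative eigenvalues.
\end{corollary}

\begin{proof}
For $\Lambda\in\mathbb{N}$, consider the open set of metrics satisfying $\mathbf{P}(N,\omega(N),\Lambda)$ for some $N\geq\Lambda$. Every $\CC^\infty$-neighbourhood of a metric contains all smooth metrics in some $\CC^k$-neighbourhood. Choosing $N\geq\Lambda$ with $\omega(N)\geq k+2$, we see from Lemma~\ref{lem: perturb} that the set is dense. Now intersect over $\Lambda$.
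\end{proof}

\section{Remarks}\label{sec: remarks}

Genericity cannot be removed from part (i) of the Main Theorem. Given $N$ points on the flat torus $\R^n/\mathbb{Z}^n$, averaging shows that some translate of $[0,\frac12]^n$ contains at least $2^{-n}N$ of them. Distances in this cube are Euclidean, so at least $2^{-n}N$ eigenvalues are positive.

Under the hypotheses of \cite{li}, which allow any metric, about half of the eigenvalues can still be made negative.

\begin{proposition}
On a non-simply-connected closed Riemannian manifold, for all $\lambda>0$ and $q\geq1$, some Gram matrix on $2q+2$ points has at least $q$ negative eigenvalues. On a round circle none has more.
\end{proposition}

\begin{proof}
A shortest non-contractible loop is a distance-preserving copy of a circle $\R/2L\mathbb{Z}$. This observation goes back to Gromov; see \cite[proof of Proposition 3]{bsz}. On this circle take the points $i\e$ and $L+i\e$ for $0\leq i\leq q$, and the vectors
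\[
\delta_{i\e}-\delta_0,\qquad\delta_{L+i\e}-\delta_L\qquad(1\leq i\leq q).
\]
With $\kappa(t):=e^{-\lambda t^2}$ and $T_{ij}:=\min\{i,j\}$, the Gram form on these vectors has the matrix
\[
2\kappa'(L)\,\e\begin{bmatrix}0&T\\T&0\end{bmatrix}+O(\e^2).
\]
As $T$ is invertible, it has $q$ negative eigenvalues for small $\e$. Conversely, among any $2q+2$ points of a circle, at least $q+2$ lie in a closed half-circle with an endpoint at one of the points. A half-circle is isometric to an interval, so at least $q+2$ eigenvalues are positive.
\end{proof}

Our configurations lie on curves, and we claim nothing about the number of negative eigenvalues for samples drawn from the Riemannian volume. The constructions of \S\ref{sec: negative} and \S\ref{sec: smooth} also use cut-off functions, so they leave the following open.

\begin{q*}
Let $(\M,g)$ be closed, real-analytic, and not flat; for instance, the round $2$-sphere. For fixed $\lambda>0$, can the proportion of negative eigenvalues of Gaussian Gram matrices be arbitrarily close to one?
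\end{q*}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem: interpolation}]
Composing with a linear functional and restricting to a finite-dimensional subspace, we may assume that $\psi$ is a real function on an open convex subset of some $\R^d$. The interpolation identities are linear in $\psi$, and continuous in the $\CC^{m-1}$- and $\CC^{m-2}$-norms respectively on the convex hull of the nodes. So it suffices to treat polynomials.

The polynomials of degree at most $r$ are spanned by the functions $F(\xi(e))$, where $F$ is a polynomial in one variable of degree at most $r$, and $\xi$ is a linear form whose values $z_i:=\xi(e_i)$ are distinct. The Newton interpolant of $F$ at these values is
\[
F^*(z)=\sum_{l=0}^{m-1}F[z_0,\ldots,z_l]\prod_{i<l}(z-z_i),\qquad F[z_0,\ldots,z_l]=\int_{[z_0,\ldots,z_l]}F^{(l)},
\]
the second identity being the Hermite--Genocchi formula. For $\psi=F\circ\xi$ we obtain $K\psi=F^*\circ\xi$. This proves both assertions in (a).

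For (b), take $\psi=F'\circ\xi$. The telescoping identity
\[
\frac{\prod_{i<l}(z-z_i)-\prod_{i<l}(z'-z_i)}{z-z'}=\sum_{j=0}^{l-1}\ \prod_{i<j}(z-z_i)\prod_{j<i<l}(z'-z_i)
\]
shows that, for $a\neq b$,
\[
H\psi(e_a,e_b)=\frac{F^*(z_a)-F^*(z_b)}{z_a-z_b}=\frac{F(z_a)-F(z_b)}{z_a-z_b}=\int_0^1\psi\big((1-t)e_a+te_b\big)\,\dd t.\qedhere
\]
\end{proof}

\end{document}
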